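# Calibrated Future Risk in Adversary Models: Sharp Thresholds for Network Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the local SUQR model of network security games, the attacker avoids nodes with a high perceived risk of future capture, which he weights by a parameter $\eta$. So far this risk has been supplied by a heuristic. We ask when it can be the true capture probability of the behavior it induces. We show that this *calibrated* risk is unique and differentiable on all directed networks if and only if $\eta\le\eta^*\approx1.647$, where $\int_{1/2}^{\eta^*}e^s s^{-1}ds=2\sqrt e$. On undirected networks the exact condition is $\eta<4$. The constant $\eta^*$ is also a computational threshold. Below it, the risk can be found with a number of linear solves that does not depend on the network. Above it, even approximate calibration is PPAD-complete.

## KEYWORDS

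Network security games; Bounded rationality; Equilibrium computation

## 1 INTRODUCTION

A smuggler at a junction worries both about the next road and about the rest of his route. *Network security games* (NSGs) model this situation: a defender spreads checkpoints over the edges of a graph, and an attacker tries to reach a target. Wang, Perrault, Mate and Tambe [14] capture both worries in their *local subjective utility quantal response* (local SUQR) model. At each node, the attacker makes a logit choice based on the coverage of the next edge, the attractiveness of the next node, and the future risk at that node.

Their framework accepts any differentiable measure of future risk. One of their suggestions is the capture probability of an attacker who ignores future risk, and their experiments switch the term off. However, an attacker who acts on that estimate changes his route, which makes the estimate wrong. Can the attacker be right about his own risk? This is a fixed-point question. To be usable in game-focused learning, the fixed point must be unique, differentiable and computable at every coverage and attractiveness that training might visit.

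We determine the risk weights $\eta$ for which this can be guaranteed. First, we find the exact threshold for uniqueness and differentiability, which is $\eta^*\approx1.647$ on directed networks and $4$ on undirected ones. The guarantees hold regardless of the size, degree or cycle structure of the network. Second, for $\eta<\eta^*$ we give a Newton continuation method whose iteration count is independent of the network. Third, we prove PPAD-completeness for every $\eta>\eta^*$.

*Related Work.* Earlier Markovian attackers follow a prescribed cost-to-go [5] or use the log-sum values of recursive logit [4, 9]. Those recursions are monotone, whereas ours is not. Calibration is the local SUQR analogue of the agent quantal response equilibrium of McKelvey and Palfrey [11]. Uniqueness at sufficiently low rationality in a fixed game, and continuation from zero rationality, go back to [10].

The closest uniqueness results concern other softmax systems. Asadi and Littman [1] exhibit a Boltzmann Bellman equation with several solutions. Lu et al. [8] prove uniqueness for an average-reward version under an identification assumption, which they verify from one-step mixing. T. Wang [15] gives a sharp spectral threshold when payoffs are affine in the choice probabilities. Our networks need not mix, and capture probabilities are not affine in the choices. Our example at $\eta=4$ is the classical logit pitchfork (see [15]). The new point there is that no undirected network bifurcates earlier.

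We borrow several techniques. Reweighting a Jacobian by a potential is standard in correlation decay [7], and a uniqueness threshold that is also a computational one is familiar from the hard-core model [12, 16]. The norm in our Newton analysis is a discrete version of the BMO norm used for exponential martingales and quadratic backward equations [6, 13]. The undirected proof uses the classical ground-state substitution.

## 2 BACKGROUND

*Network Security Games.* A network is a finite directed graph $G=(V,E)$ without self-loops, with targets $T$ and non-targets $S=V\setminus T$. Every node has a path to a target. Under coverage $\mathbf x\in[0,1]^E$, each attempt to cross $(u,v)$ ends in capture with probability $x_{uv}$. The attack stops at capture or at a target. In an *undirected* network, every edge can be used in both directions and $x_{uv}=x_{vu}$.

*Local SUQR.* Fix the risk aversion $\omega\ge0$. Given attractiveness $\Phi\in\mathbb R^V$ and future risk $\mathbf y\in\mathbb R^V$, the attacker at $u\in S$ tries the out-neighbor $v$ with probability [14, Equation 5]

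$$q_{uv}=\frac{w_{uv}e^{-\eta y_v}}{\sum_{v'}w_{uv'}e^{-\eta y_{v'}}},\qquad w_{uv}=e^{\Phi(v)-\omega x_{uv}}.\tag{1}$$

*PPAD.* We use two published results. First, finding a point moved by at most $\varepsilon$ under a polynomially computable, polynomially continuous self-map of a cube is in PPAD [3]. Second, the following problem, Pure-Circuit, is PPAD-complete [2, Theorem 2.1]. Each variable is the output of exactly one gate, and we must assign values in $\{0,1,\bot\}$ that satisfy all gates:

- NOR has two inputs. It outputs $1$ if both are $0$, and outputs $0$ if either is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

## 3 ADVERSARY MODEL

We call $\mathbf y$ **calibrated** if it vanishes on $T$ and

$$y_u=F_u(\mathbf y):=\sum_v q_{uv}\big(x_{uv}+(1-x_{uv})y_v\big)\qquad\forall u\in S.\tag{2}$$

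The attack ends almost surely, so Equation 2 says exactly that $y_u$ is the probability of capture from $u$ under the behavior (1). In particular, every real solution lies in $[0,1]^V$. A solution exists by Brouwer's theorem. The capture-probability heuristic of [14] is the solution at $\eta=0$.

## 4 PROBLEM STATEMENT

A network is *well posed* at $\eta>0$ if every $(\mathbf x,\Phi)$ has exactly one calibrated vector, and this vector is differentiable in $(\mathbf x,\Phi)$. Our first goal is to find the $\eta$ at which all networks are well posed.

Our second goal is computation. A vector $\mathbf y\in[0,1]^V$ that vanishes on $T$ is *$\varepsilon$-calibrated* if $|y_u-F_u(\mathbf y)|\le\varepsilon$ on $S$. Inputs are rational. Since $\Phi$ and $\omega$ appear in exponents, the input size $L$ is the bit length plus $\|\Phi\|_\infty+\omega$.

## 5 NAIVE FIXED-POINT ANALYSIS

Call $r_u=\eta(1-y_u)$ the *value* of node $u$. Split each transition into survival and capture:

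$$p_{uv}=q_{uv}(1-x_{uv}),\qquad k_{uv}=q_{uv}x_{uv},\qquad k_u=\sum_vk_{uv}.$$

Then $q_{uv}\propto w_{uv}e^{r_v}$, and calibration becomes

$$r=\eta\ \text{ on }T,\qquad r_u=\sum_vp_{uv}r_v\ \text{ on }S.\tag{3}$$

Differentiation gives $\partial F_u/\partial y_v=p_{uv}(1+r_v)-q_{uv}\sum_{v'}p_{uv'}r_{v'}$. On the unit cube this is at most $(1+\eta)q_{uv}$ in absolute value, so $F$ is $(1+\eta)$-Lipschitz in the maximum norm. At a calibrated vector the Jacobian is

$$J_{uv}=p_{uv}(1+r_v-r_u)-k_{uv}r_u.\tag{4}$$

*Issues of the Naive Analysis.* A direct contraction argument meets two obstacles.

- *Luring:* The last term of Equation 4 is negative, because making $v$ safer lures the attacker onto a guarded edge leading to $v$. With 0/1 coverage, $\sum_v|J_{uv}|\ge1+k_u(2r_u-1)$. Thus $F$ can expand distances as soon as $\eta>1/2$.
- *Long attacks:* On a graph with cycles, the expected attack length can be exponential in $|V|$. Even at $\eta=0$, iterating $F$ can take exponentially many rounds.

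## 6 IMPROVING THE NAIVE ANALYSIS

### 6.1 Potential Function

To control luring, we measure a perturbation at a node of value $t$ in units of

$$\psi_\eta(t)=te^{-t}\int_t^\eta\frac{e^s}{s}\,ds\quad(0<t\le\eta),\qquad\psi_\eta(0)=0.$$

This is the limiting gain of a long corridor that starts at value $t$ and offers, at every step, a guarded exit to one common node. Let $\eta^*$ be the solution of

$$\int_{1/2}^{\eta^*}\frac{e^s}{s}\,ds=2\sqrt e .$$

We will show that $\eta^*$ is the largest weight at which this gain never exceeds one, and that no network loses uniqueness before the corridors do.

### 6.2 Newton Continuation

To handle long attacks, we raise the risk weight gradually. For $u\in S$, define

$$H_u(r)=\sum_vw_{uv}e^{r_v-r_u}\big((1-x_{uv})r_v-r_u\big).$$

Let $\mathrm{Newton}(\hat r,z)$ be the vector $r^+$ that equals $z$ on $T$ and satisfies $H(\hat r)+H'(\hat r)(r^+-\hat r)=0$. This is one linear system with the sparsity pattern of $G$.

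**Algorithm 1: Calibration by Continuation**

```
Input: network, x, Φ, weight 0 < η < η*, accuracy 0 < ε ≤ 1
z ← 0, r ← 0
while z < η do
    z ← min{η, z + c(η* − z)²}      (c is a small absolute constant)
    r ← Newton(r, z)
repeat ⌈log₂ log₂(8/(ηε))⌉ times: r ← Newton(r, η)
Return: 1 − r/η, clipped to [0,1]
```

The first Newton step reproduces the heuristic of [14], and the later steps correct it.

### 6.3 Threshold Guarantees

All proofs are in the supplementary material.

**Theorem 6.1.** *All directed networks are well posed at $\eta$ if and only if $\eta\le\eta^*$. For every $\eta>\eta^*$, some network and coverage have at least three calibrated vectors for one $\Phi$, and admit no choice of calibrated vector that is continuous in $\Phi$.*

Above the threshold, therefore, no tie-breaking rule can restore differentiability.

**Theorem 6.2.** *All undirected networks are well posed at $\eta$ if and only if $\eta<4$. For $\eta>4$, both failures in Theorem 6.1 occur on a triangle with one checkpoint.*

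In both well-posed ranges, $\mathbf y$ is real analytic, so the Hessians needed for game-focused learning exist. Its derivative in a parameter $\theta$ is $(I-J)^{-1}\partial F/\partial\theta$, which costs one linear solve.

**Theorem 6.3.** *For $0<\eta<\eta^*$, Algorithm 1 returns the calibrated vector to within $\varepsilon$ in the maximum norm using*

$$O\Big(\frac1{\eta^*-\eta}+\log\log\frac8{\eta\varepsilon}\Big)$$

*linear solves, with an absolute implied constant. It can be implemented in time polynomial in $L$, $1/(\eta^*-\eta)$ and $\log(1/\varepsilon)$.*

**Theorem 6.4.** *Fix rational $\eta>\eta^*$ and $\omega\ge0$. There is an $\varepsilon>0$ for which finding an $\varepsilon$-calibrated vector is PPAD-complete, even on directed networks with one target, out-degree at most four and 0/1 coverage.*

Since $F$ is Lipschitz, Theorem 6.3 solves this same problem in polynomial time for every fixed $\eta<\eta^*$. The hardness concerns predicting the attacker at a given coverage, before the defender optimizes anything.

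## 7 CONCLUSIONS

The heuristic future risk in local SUQR can be replaced by the true risk on all directed networks exactly up to $\eta^*$, and on all undirected networks exactly below $4$. On directed networks, tractability and uniqueness are lost at the same constant.

We have not determined the complexity at $\eta=\eta^*$, or on undirected networks above $\eta^*$. Our directed counterexamples use fully covered edges, in a number that grows as $\eta\downarrow\eta^*$. A fixed budget or a cap on edge coverage may therefore allow a larger threshold.

# SUPPLEMENTARY MATERIAL

## 8 CONTINUATION AND FEEDBACK

Matrices have rows in $S$ and columns in $V$. Inverses and spectral radii refer to the $S\times S$ block, and vectors on $S$ are extended by zero on $T$. Products of vectors and inequalities between vectors are entrywise. Every node reaches a target, so $P=(p_{uv})$ has spectral radius below one.

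Write $d_{uv}=r_v-r_u$ and $\Gamma_u(h)=\sum_vp_{uv}(h_v-h_u)^2$. At a calibrated vector, Equation 3 gives

$$\sum_vp_{uv}d_{uv}=k_ur_u.\tag{5}$$

**Lemma 8.1.** *Suppose that on a given network, $I-J$ is invertible at every calibrated vector, for all $(\mathbf x,\Phi)$ and all $0<\eta\le\bar\eta$. Then for $0\le\eta\le\bar\eta$, the calibrated vector is unique and real analytic in $(\mathbf x,\Phi,\eta)$.*

*Proof.* Fix $(\mathbf x,\Phi)$. At $\eta=0$, the map $F$ is affine with Jacobian $P$, so it has exactly one fixed point. The set of solution pairs $(\eta,\mathbf y)$ with $0\le\eta\le\bar\eta$ is compact. By the implicit function theorem, it is a graph over $\eta$ near each of its points. Hence the number of solutions is finite and locally constant in $\eta$, so it equals one. The analytic implicit function theorem gives analyticity. □

**Lemma 8.2.** *Let $g:\mathbb R\to(0,\eta)$ be a smooth decreasing bijection with $g(t_0)=t_0$, and consider*

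$$t=g\big(g(t)+\lambda\big),\qquad\lambda\in\mathbb R.\tag{6}$$

*(a) If $g'(t_0)=-1$, no differentiable function $t(\lambda)$ solves Equation 6.*

*(b) If $g'(t_0)<-1$, no continuous function does. Moreover, $g\circ g$ has a largest fixed point $t_-$ below $t_0$ and a smallest fixed point $t_+$ above $t_0$, and $g$ swaps them. The iterates of $g\circ g$ converge to $t_-$ on $[t_-,t_0)$ and to $t_+$ on $(t_0,t_+]$, uniformly on compact subsets.*

*Proof.* A continuous solution tends to $\eta$ as $\lambda\to-\infty$ and to $0$ as $\lambda\to\infty$, so it takes every value in $(0,\eta)$. Since $g$ is injective, the solution can equal a fixed point of $g\circ g$ only at $\lambda=0$. Its existence therefore implies that $t(0)=t_0$ and that $t_0$ is the only fixed point of $g\circ g$.

In case (a), differentiating Equation 6 at $\lambda=0$ gives $t'(0)=t'(0)-1$, which is impossible.

In case (b), $g(g(t))-t$ is positive at $0$, is negative at $\eta$, and has a zero with positive slope at $t_0$. Hence $t_\pm$ exist, which rules out a continuous solution. The map $g$ permutes the fixed points of $g\circ g$ in reverse order, so it swaps $t_\pm$. Finally, $g\circ g$ is increasing, lies below the identity on $(t_-,t_0)$, and lies above it on $(t_0,t_+)$. This gives the convergence. □

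*Weighted networks.* Our directed constructions use parallel edges and arbitrary weights $w_e>0$. To realize these in model (1), subdivide each edge $e=(u,v)$ by a new node with attractiveness $\log w_e+\omega x_e$. Put coverage $x_e$ on the first half and none on the second. Calibration at the new node says that its risk equals $y_v$, so calibrated vectors of the two networks correspond bijectively. By the Lipschitz bound, an $\varepsilon$-calibrated vector of the subdivision restricts to a $(2+\eta)\varepsilon$-calibrated vector of the weighted network.

## 9 PROOF OF THEOREM 6.1

Write $\psi=\psi_\eta$ and $M=\max_{[0,\eta]}\psi$. For $t>0$, the sign of $\psi(t)-1$ is that of

$$\int_t^\eta\frac{e^s}{s}\,ds-\frac{e^t}{t}.$$

This expression has derivative $e^t(1-2t)/t^2$, so it is largest at $t=1/2$. Hence $M\le1$ if $\eta\le\eta^*$, and $\psi(1/2)>1$ if $\eta>\eta^*$. Also $\eta^*<2$, because $e^s/s\ge e$.

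### 9.1 Uniqueness up to the Threshold

Define $A_{uv}=p_{uv}|1+d_{uv}|+k_{uv}r_u$, so that $|J_{uv}|\le A_{uv}$.

**Lemma 9.1.** *For $0<\eta\le\eta^*$, every calibrated vector satisfies*

$$A\,\psi(r)\le\psi(r)-\tfrac14\Gamma(r)-(1-M)\,kr\quad\text{on }S.\tag{7}$$

*Proof.* We claim that for $0<\rho\le\eta$, $0\le t\le\eta$ and $d=t-\rho$,

$$|1+d|\,\psi(t)+\frac{d^2}4\le\frac t\rho\,\psi(\rho)-d.\tag{8}$$

By continuity, assume $t>0$. If $d<-1$, then $\psi\le1$ and $|d|<2$ bound the left side by $(|d|-1)+1=-d$, which suffices. Now let $d\ge-1$. By the definition of $\psi$,

$$\frac t\rho\psi(\rho)=e^d\psi(t)+\int_\rho^t\frac ts\,e^{s-\rho}ds\ \ge\ e^d\psi(t)+e^d-1.$$

The inequality holds for both orders of $t$ and $\rho$, because $t/s-1$ has the sign of $d$ between them. Now (8) follows from $e^d\ge1+d$ and $e^d-1-d\ge d^2/2+d^3/6\ge d^2/4$.

If $r_u=0$, both sides of (7) vanish at $u$. Otherwise take $\rho=r_u$ and $t=r_v$ in (8), multiply by $p_{uv}$, and sum over $v$. Equations 3 and 5 give

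$$\sum_vp_{uv}|1+d_{uv}|\psi(r_v)+\tfrac14\Gamma_u(r)\le\psi(r_u)-k_ur_u.$$

Adding $r_u\sum_vk_{uv}\psi(r_v)\le Mk_ur_u$ proves (7). □

We now show that $A$ has spectral radius below one. Suppose $u\in S$ has $r_u\in\{0,\eta\}$. Equation 3 forces $k_ur_u=0$, and forces $r_v=r_u$ whenever $p_{uv}>0$. These rows of $A$ therefore equal those of $P$ and have no entries in $U=\{u:0<r_u<\eta\}$. By block triangularity, it suffices to treat the block on $U$.

On $U$ we have $\psi(r)>0$, and (7) makes $\tilde A_{uv}=A_{uv}\psi(r_v)/\psi(r_u)$ substochastic. If its spectral radius were one, some nonempty $U'\subseteq U$ would satisfy $\sum_{v\in U'}\tilde A_{uv}=1$ for all $u\in U'$. For such $u$, (7) gives $\Gamma_u(r)=0$, and then (5) gives $k_u=0$. Every out-neighbor $v$ of $u$ thus has $r_v=r_u$ and $\tilde A_{uv}>0$, so it lies in $U'$. No target is then reachable from $U'$, a contradiction.

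Hence $I-J$ is invertible, and Lemma 8.1 applies with $\bar\eta=\eta^*$.

### 9.2 Multiplicity above the Threshold

Let $\eta>\eta^*$. A *corridor* has nodes $u_1,\dots,u_m$, and $u_0$ denotes the target. Node $u_i$ has an uncovered edge of weight $1$ to $u_{i-1}$, and a fully covered edge of weight $\kappa_i$ to a common *input* node. The *output* is $u_m$. If the input has value $t$, Equation 3 gives $u_i$ the value

$$g_i(t)=\frac{g_{i-1}(t)}{1+\kappa_i\,e^{\,t-g_{i-1}(t)}},\qquad g_0\equiv\eta.$$

By induction, each $g_i$ with $i\ge1$ is a smooth decreasing bijection from $\mathbb R$ to $(0,\eta)$.

Put $\Delta=(\eta-\frac12)/m$ and $\rho_i=\eta-i\Delta$. Choose the $\kappa_i>0$ successively so that $g_i(1/2)=\rho_i$. With $a_i=-g_i'(1/2)$, logarithmic differentiation gives

$$\frac{a_i}{\rho_i}=(1+\Delta)\frac{a_{i-1}}{\rho_{i-1}}+\frac\Delta{\rho_{i-1}},\qquad a_0=0.$$

Since $\rho_m=1/2$, as $m\to\infty$ we have

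$$a_m=\frac12\sum_{i=1}^m(1+\Delta)^{m-i}\frac{\Delta}{\rho_{i-1}}\ \longrightarrow\ \frac12\int_{1/2}^\eta\frac{e^{s-1/2}}s\,ds=\psi(1/2)>1.$$

Fix $m$ with $a_m>1$ and set $g=g_m$. Then $g(1/2)=1/2$ and $g'(1/2)<-1$.

Take two corridors, each using the other's output as its input. Multiply the weights $\kappa_i$ of one corridor by $e^\lambda$. After subdivision, this is a continuous change of $\Phi$ alone. The calibrated vectors correspond to the solutions of Equation 6. By Lemma 8.2(b), there are at least three at $\lambda=0$, and there is no continuous selection. □

## 10 PROOF OF THEOREM 6.2

Let $0<\eta<4$ and let $\mathbf y$ be calibrated. The edge weights

$$\nu_{uv}=\exp\big(\Phi(u)+\Phi(v)-\omega x_{uv}+r_u+r_v\big)$$

are symmetric, and $q_{uv}=\nu_{uv}/\pi_u$ with $\pi_u=\sum_v\nu_{uv}$. Suppose $\delta$ vanishes on $T$ and $\delta=J\delta$ on $S$. By Lemma 8.1, it suffices to show $\delta=0$.

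Let $Z=\{u:y_u=0\}$. As in Section 9.1, the rows of $J$ indexed by $Z\cap S$ equal those of $P$ and are supported on $Z$. Hence $\delta$ vanishes on $Z$, and we may write $\delta_u=y_u\sigma_u$ with $\sigma=0$ on $Z$.

Multiplying Equation 2 by $\pi_uy_u\sigma_u^2$ gives

$$\pi_u\delta_u^2=\sum_v\nu_{uv}\big(x_{uv}y_u+(1-x_{uv})y_uy_v\big)\sigma_u^2.$$

Insert this and Equation 4 into $\sum_{u\in S}\pi_u\delta_u(\delta-J\delta)_u=0$, and group the terms by undirected edge. The terms containing $d_{uv}$ cancel by antisymmetry, leaving

$$0=\sum_{\{u,v\}}\nu_{uv}\Big((1-x_{uv})\,y_uy_v(\sigma_u-\sigma_v)^2+x_{uv}\big[y_u\sigma_u^2+y_v\sigma_v^2+(r_u+r_v)y_uy_v\sigma_u\sigma_v\big]\Big).$$

With $\bar y=(y_u+y_v)/2$, we have $(r_u+r_v)\sqrt{y_uy_v}\le2\eta(1-\bar y)\bar y\le\eta/2$. The square bracket is therefore at least $(1-\eta/4)(y_u\sigma_u^2+y_v\sigma_v^2)$.

All terms are nonnegative, so all vanish. Thus $\sigma=0$ at both ends of every edge with positive coverage, and $\sigma$ is constant along uncovered edges between nodes of positive risk. Every node of positive risk has an uncovered path inside $S$ to an endpoint of an edge with positive coverage, and all nodes on this path have positive risk. Hence $\sigma=0$.

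For $\eta\ge4$, take a triangle on $u$, $v$ and a target of attractiveness $0$. Cover $\{u,v\}$ fully and nothing else. Set $\Phi(u)=\omega+\eta/2$ and $\Phi(v)=\Phi(u)+\lambda$. Equation 3 becomes

$$r_u=g(r_v+\lambda),\qquad r_v=g(r_u),\qquad g(t)=\frac{\eta}{1+e^{t-\eta/2}}.$$

Here $g(\eta/2)=\eta/2$ and $g'(\eta/2)=-\eta/4$. Lemma 8.2(a) covers $\eta=4$, and Lemma 8.2(b) covers $\eta>4$. □

## 11 PROOF OF THEOREM 6.3

For $0\le z<\eta^*$, let $r=r(z)$ be the value vector at risk weight $z$. It is analytic in $z$ by Section 9.1. Put $\gamma=\eta^*-z<2$. The quantities $P,J,A,k,\Gamma$ are evaluated at $r(z)$, and $C$ denotes absolute constants.

### 11.1 A Norm Adapted to Long Attacks

For $f\in\mathbb R^S$ and $\delta\in\mathbb R^V$, define

$$[f]=\big\|(I-P)^{-1}|f|\big\|_\infty,\qquad\|\delta\|_z=\|\delta\|_\infty+[\Gamma(\delta)]^{1/2},\qquad B(\delta)=\big(\Gamma(\delta)+k\|\delta\|_\infty^2\big)^{1/2}.$$

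The first two are norms. The quantity $[f]$ is the largest expected sum of $|f|$ along an attack, so $[k]\le1$. By Cauchy–Schwarz,

$$[B(\delta)B(\xi)]\le\|\delta\|_z\|\xi\|_z.\tag{9}$$

If $h$ vanishes on $T$ and $f=h-Ph$, expanding $\Gamma(h)$ gives

$$P(h^2)=h^2-2hf+\Gamma(h)+kh^2.\tag{10}$$

Applying $(I-P)^{-1}$ yields

$$[\Gamma(h)]\le2\|h\|_\infty[h-Ph].\tag{11}$$

For $h=z-r$ we have $h-Ph=zk$. Therefore $\|r\|_z\le(1+\sqrt2)z\le5$.

**Lemma 11.1.** *If $\xi$ vanishes on $T$, then $\|\xi\|_z\le C\gamma^{-1}[\xi-J\xi]$.*

*Proof.* At $z=0$ we have $J=P$, and (11) suffices. Let $z>0$, $\psi=\psi_z$, $M=\max\psi$ and $\mu=1-M$.

We first show that $\mu\ge\gamma/4$. This is clear if $M<1/2$. Otherwise, the identity $\psi'=(1/t-1)\psi-1$ places the maximizer at $t=M/(1+M)\in[1/3,1/2]$. Then $1\ge\psi_{\eta^*}(t)\ge M+te^{1-t}\gamma\ge M+\gamma/3$.

Next we bound $\|\xi\|_\infty$. Let $f=\xi-J\xi$. Since $I-J$ is invertible, we may assume $f\ne0$ and scale so that $[f]=1$. Put $h=(I-P)^{-1}|f|$ and $\phi=h-h^2/4$. Both take values in $[0,1]$, and $|\phi_v-\phi_u|\le|h_v-h_u|$. Equation 10 gives

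$$P\phi\le\phi-\tfrac12|f|-\tfrac14\Gamma(h).$$

By (5) and $ab\le a^2+b^2/4$,

$$\sum_vp_{uv}d_{uv}\phi_v=\sum_vp_{uv}d_{uv}(\phi_v-\phi_u)+k_ur_u\phi_u\le\Gamma_u(r)+\tfrac14\Gamma_u(h)+k_ur_u.$$

Since $|1+d|\le1+d+d^2/2$ for all real $d$, these two bounds imply

$$A\phi\le\phi-\tfrac12|f|+\tfrac32\Gamma(r)+2kr.$$

By (7), the vector $W=2\phi+(12/\mu)\psi(r)$ then satisfies $AW\le W-|f|$. It vanishes on $T$, and $A$ has spectral radius below one. Hence

$$|\xi|\le(I-A)^{-1}|f|\le W\le14/\mu=:K.$$

Finally, (5) gives

$$((J-P)\xi)_u=\sum_v(p_{uv}d_{uv}-k_{uv}r_u)(\xi_v-\xi_u),$$

so $|(J-P)\xi|\le2B(r)B(\xi)$. By (9), $[\xi-P\xi]\le1+10\|\xi\|_z$. Now (11) gives $\|\xi\|_z\le K+\sqrt{2K(1+10\|\xi\|_z)}$, so $\|\xi\|_z=O(K)=O(1/\gamma)$. □

**Lemma 11.2.** *There is an absolute constant $0<c_0\le1/2$ such that, for $z\le z'\le z+c_0\gamma$, the norms $\|\cdot\|_z$ and $\|\cdot\|_{z'}$ agree within a factor of $2$, and $\|r(z')-r(z)\|_{z'}\le C(z'-z)/\gamma$.*

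*Proof.* Dots denote derivatives in $z$. We have $\dot r=1$ on $T$ and $\dot r=J\dot r$ on $S$. Equation 5 gives $J\mathbf 1=\mathbf 1-k$. So $\xi=\mathbf 1-\dot r$ satisfies $\xi-J\xi=k$, and Lemma 11.1 gives $\|\dot r\|_z\le C/\gamma$.

Next,

$$\dot p_{uv}=p_{uv}\Big(\dot r_v-\sum_{v'}q_{uv'}\dot r_{v'}\Big),$$

so $|\dot p_{uv}|\le C\gamma^{-1}p_{uv}$.

Fix $f\ge0$ and let $h=(I-P)^{-1}f$. Consider one move from $u$, with attempted node $v$. Let $X=\dot r_v$, and let $Y$ equal $h_v$ if the attacker survives and $0$ otherwise. Then $(\dot Ph)_u=\operatorname{Cov}(X,Y)$. Moreover,

$$\mathbb E(X-\dot r_u)^2\le4B_u(\dot r)^2,\qquad\mathbb E(Y-h_u)^2\le B_u(h)^2.$$

Using $\dot h=(I-P)^{-1}\dot Ph$, the equality $[f]=\|h\|_\infty$, and (9) and (11), we obtain

$$\|\dot h\|_\infty\le2\|\dot r\|_z\|h\|_z\le C\gamma^{-1}\|h\|_\infty.$$

On $[z,z']$ the distance to $\eta^*$ stays at least $\gamma/2$. By Grönwall's inequality, each $[f]$ and each $p_{uv}$ changes by a factor of at most $e^{Cc_0}$ there. For small $c_0$, all norms $\|\cdot\|_s$ with $s\in[z,z']$ therefore agree within a factor of $2$. Integrating the bound on $\dot r$ proves the last claim. □

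### 11.2 Convergence of the Algorithm

**Lemma 11.3.** *There are absolute constants $\alpha>0$ and $C_1\ge2$ such that, if $\|\hat r-r\|_z\le\alpha\gamma$, then $r^+=\mathrm{Newton}(\hat r,z)$ is well defined and $\|r^+-r\|_z\le C_1\gamma^{-1}\|\hat r-r\|_z^2$.*

*Proof.* Dividing $H_u$ by the constant $\sum_vw_{uv}e^{d_{uv}}$ does not change the Newton step. At the point $r+\delta$, the rescaled function is

$$\tilde H_u(\delta)=\sum_vp_{uv}e^{\delta_v-\delta_u}(d_{uv}+\delta_v-\delta_u)-(r_u+\delta_u)\sum_vk_{uv}e^{\delta_v-\delta_u}.$$

We have $\tilde H(0)=0$ and $\tilde H'(0)\xi=J\xi-\xi$. Each term of the first sum depends on $\delta$ only through $\delta_v-\delta_u$, and each term of the second carries a factor $k_{uv}$. Hence for $\|\delta\|_\infty\le1$, we have $|\tilde H''(\delta)(\xi,\zeta)|\le C\,B(\xi)B(\zeta)$. By (9),

$$[\tilde H''(\delta)(\xi,\zeta)]\le C\|\xi\|_z\|\zeta\|_z.\tag{12}$$

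Let $\delta=\hat r-r$. For any $\xi$ vanishing on $T$, Lemma 11.1 and (12) give

$$\|\xi\|_z\le C\gamma^{-1}\big([\tilde H'(\delta)\xi]+\|\delta\|_z\|\xi\|_z\big).$$

For small $\alpha$, the last term is absorbed into the left side, leaving

$$\|\xi\|_z\le C\gamma^{-1}[\tilde H'(\delta)\xi].\tag{13}$$

So the Newton system is nonsingular. The error $\xi=r^+-r$ vanishes on $T$ and satisfies $\tilde H'(\delta)\xi=\tilde H'(\delta)\delta-\tilde H(\delta)$. By Taylor's theorem and (12), the right side has $[\cdot]$-norm at most $C\|\delta\|_z^2$. Now apply (13). □

Decrease $\alpha$ so that $C_1\alpha\le1/16$. We claim that the iterate $\hat r$ of the while loop satisfies $\|\hat r-r(z)\|_z\le\alpha\gamma/8$. This holds initially, since $r(0)=0$. Let $z'\le z+c\gamma^2$ be the next weight, and put $\gamma'=\eta^*-z'$. For small $c$, Lemma 11.2 gives

$$\|\hat r-r(z')\|_{z'}\le\alpha\gamma/4+Cc\gamma\le\alpha\gamma/2\le\alpha\gamma'.$$

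By Lemma 11.3, the Newton step reduces this error to at most $\alpha\gamma'/16$, which proves the claim.

Every iteration except possibly the last increases $1/\gamma$ by at least $c$. The loop therefore has $O(1/(\eta^*-\eta))$ iterations. Afterward, the quantity $C_1\|\hat r-r\|_\eta/\gamma$ is below $1/2$, and each further step replaces it by at most its square. The final error in $r$ is thus at most $\eta\varepsilon/8$, so the error in $\mathbf y$ is at most $\varepsilon$.

It remains to bound the bit complexity. The estimates above tolerate an extra error per step of a small constant times $\gamma\eta\varepsilon$ in $\|\cdot\|_z$. They also tolerate rounding each step length down by a factor of at most two. Every edge has $q_{uv}\ge2^{-\mathrm{poly}(L)}$, so from any node the attack ends within $|V|$ moves with probability at least $2^{-\mathrm{poly}(L)}$. Hence $[\mathbf 1]\le2^{\mathrm{poly}(L)}$, and both of our norms are within a factor $2^{\mathrm{poly}(L)}$ of the maximum norm. By (13), each Newton matrix and its inverse have norm at most $2^{\mathrm{poly}(L)}/\gamma$. Evaluating the exponentials to polynomially many bits, solving exactly and rounding therefore suffices. □

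## 12 PROOF OF THEOREM 6.4

*Membership.* Replace the exponential in (1) by a positive Taylor approximation of polynomial degree, so that $F$ changes by at most $\varepsilon/2$. The result is a polynomially computable, polynomially continuous self-map of $[0,1]^S$. Apply [3] with accuracy $\varepsilon/2$.

*Comparators.* Fix the corridor $g$ from Section 9.2 and the points $t_-<1/2<t_+$ from Lemma 8.2. Define the *signal* of a node of value $t$ as

$$\beta(t)=\frac{e^t-e^{t_-}}{e^{t_+}-e^{t_-}}.$$

Consider one or two input nodes with values $r_j$ and total signal $\Sigma$, and a threshold $\theta$. Create a node $o$ with the following edges:

- an uncovered edge to the target, of weight $e^{-\eta}$;
- a fully covered edge to the target, of weight $\kappa e^{-\eta}$;
- a fully covered edge to each input, of weight $\tau$.

Its value is $r_o=\eta/(1+\kappa+\tau\sum_je^{r_j})$. Since $2\eta>1$, for small $\tau$ we can choose $\kappa>0$ so that

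$$r_o=\frac{\eta}{2\eta+\tau(e^{t_+}-e^{t_-})(\Sigma-\theta)}.$$

Take $\tau$ small enough that $r_o\in(t_-,t_+)$ for all input values in $[0,\eta]$.

A *comparator* consists of $o$ followed by $n$ corridors in series. By Lemma 8.2, its output signal always lies in $[0,1]$. For large even $n$, the signal is at least $0.95$ whenever $\Sigma\le\theta-0.1$, and at most $0.05$ whenever $\Sigma\ge\theta+0.1$. For large odd $n$, these two conclusions are exchanged.

*Reduction.* Given a Pure-Circuit instance, represent each variable by the output node of a comparator. A NOR gate uses an even comparator with two inputs and $\theta=1/2$. A PURIFY gate uses two odd comparators on its input, with $\theta=1/3$ and $\theta=2/3$. All comparators share one target.

There are three comparator types. Each is acyclic and has size depending only on $\eta$. Since $F$ is Lipschitz, there is a constant $\varepsilon_0>0$ such that, in any $\varepsilon_0$-calibrated vector, each output signal is within $0.05$ of the exact response to the comparator's actual inputs. In particular, every variable has signal at least $-0.05$.

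Decode a signal as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise.

- *NOR:* If both inputs are $0$, then $\Sigma\le0.2$ and the output is $1$. If either input is $1$, then $\Sigma\ge0.85$ and the output is $0$.
- *PURIFY:* An input in $\{0,1\}$ is copied to both outputs. If the input signal is at least $1/2$, the first output is $1$. Otherwise the second output is $0$.

Every $\varepsilon_0$-calibrated vector therefore decodes to a solution of the instance.

Finally, subdivide the edges as in Section 8, and fix a positive rational $\varepsilon\le\varepsilon_0/(4+2\eta)$. The attractiveness values come from a finite set that does not depend on the instance. Round them to rationals so that $F$ changes by at most $\varepsilon$. An $\varepsilon$-calibrated vector of the resulting network restricts to an $\varepsilon_0$-calibrated vector of the weighted one. The network has linear size, one target, out-degree at most four and 0/1 coverage. □
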